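# A variable fixing two-block Gauss-Seidel algorithm for ℓ₁-regularized least-squares with an optimal number of full gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porcelli and Rinaldi proved that the limit points of their variable fixing two-block Gauss-Seidel algorithm minimize $\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$. We show that the whole sequence converges for arbitrary vanishing thresholds and for a wider range of the penalty parameter. However, with normalized columns their rule typically ends up fixing no variable.

We then give a randomized fixing rule with guaranteed savings. Let $A$ have $n$ columns of norm at most one, $c\ge\max\{1,\|A\|_2^2\}$ and $\beta\ge\max\{1,\|b\|_2/\lambda\}$. The iterates always converge to a solution, and every step has at most $4c\beta^2$ free variables. With probability at least $1-p$, the entire infinite run evaluates only $O(\min\{\beta^{2/3},\beta^{1/2}\ln^{1/4}(2n\beta/p)\})$ full gradients.

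For large $\beta$, $n\ge\beta^{12}$ and constant $p$, this order is optimal among methods that access $A$ through products $A^Tv$ and at most $\sqrt n$ individual columns. Deterministic methods of this kind need $\Omega(\beta^{2/3})$ products.

**Keywords** Gauss-Seidel algorithm, active set, sparse approximation, ℓ₁-regularized least-squares, oracle complexity.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda>0$, and $\|\cdot\|$ is the Euclidean or spectral norm. After rescaling $A$ and $\lambda$, we assume that every column $A_i$ has norm at most one. Throughout, $\beta\ge\max\{1,\|b\|/\lambda\}$.

When $n$ is large, the expensive part of a first-order iteration is the full gradient, that is, the product of $A^T$ with a residual. Porcelli and Rinaldi [17] proposed to fix variables to zero by a test that does not use their gradient components, and to update the others by a two-block Gauss-Seidel step. Their main result [17, Theorem 2] states that every limit point is optimal, provided that the penalty parameter exceeds $\|A\|^2$ and the thresholds of the test come from an identification function. It does not bound the work saved.

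Other active-set methods for (1) are studied in [7]. Safe screening [8, 9] discards variables that are certified to vanish at the solutions. The rules of [10, 12] skip coordinates by comparing the residual with a stored one, and working set methods [11, 15] solve a sequence of small subproblems.

The closest result to ours is the analysis of Blitz by Johnson and Guestrin [11]. Their progress estimate has the form $\Delta^+\le\Delta-\mathrm{const}\cdot(\tau^2\Delta^2)^{1/3}$, where $\Delta$ is a duality gap and $\tau$ is the radius that defines the working set. With exact subproblem solutions and $\tau$ of order $\lambda$, it yields $O(\beta^{2/3})$ full gradients. This is the best bound known to us, and we claim no novelty for the exponent $2/3$ as an upper bound. The same exponent occurs for ball oracles [4] and matrix games [14].

Our aim is to determine how many full gradients variable fixing requires. We prove three results.

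- The algorithm of [17] converges as a whole sequence for any thresholds tending to zero and any penalty parameter above $\|A\|^2/2$ (Theorem 1).
- Our main result (Theorem 2) keeps the Gauss-Seidel step and replaces the fixing rule. Convergence is retained, and with high probability $O(\beta^{1/2}\ln^{1/4}(2n\beta))$ full gradients suffice for all accuracies at once. No uniqueness, strict complementarity or conditioning assumption is made.
- In the access model of Definition 1, with $\beta$ large, $n\ge\beta^{12}$ and at most $\sqrt n$ columns read, the bounds of Theorem 2 are optimal up to constants (Theorem 3). In particular, randomization is necessary to improve on the exponent $2/3$.

Several ingredients are borrowed. Testing a point between a feasible dual vector and a residual is the in-out idea of [2, 11]. We estimate inner products by random projection [13], applied to the difference from a reference point as in variance reduction [5]. The lower bounds start from Nesterov's chain [16], and hiding a chain in random directions follows [19].

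Section 2 introduces the cost model and some preliminary estimates. Section 3 analyzes the two algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem formulation

Write $\theta(x)=b-Ax$. Let $X^\star$ be the solution set of (1), which is nonempty and compact, and let $F^\star$ be the optimal value. A point $x^\star$ is optimal if and only if $A_i^T\theta(x^\star)\in\lambda\,\partial|x_i^\star|$ for all $i$. Expanding the square then gives

$$F(x)-F^\star\ge\tfrac12\|\theta(x)-\theta(x^\star)\|^2 . \tag{2}$$

Hence all solutions have the same residual $\theta^\star$, and they vanish outside $E=\{i:|A_i^T\theta^\star|=\lambda\}$.

**Definition 1.** A method is given $m,n,b,\lambda$ and upper bounds on $\|A\|$ and on the column norms. It learns $A$ through two operations:

- a *full product* returns $A^Tv$ for a chosen $v\in\mathbb R^m$;
- a *read* returns a chosen column $A_i$.

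Forming $Ax$, or returning $x$, requires the columns in the support of $x$ to have been read.

A full gradient is one full product.

### 2.1 The penalty function and the reduced step

Let $f(x)=\frac12\|Ax-b\|^2$. The method of [17] minimizes the exact penalty function

$$f(x)-\nabla f(x)^T(x-z)+\tfrac c2\|x-z\|^2+\lambda\|z\|_1$$

alternately in $x$ and $z$. One such iteration is the soft-thresholding map

$$G(x)_i=\operatorname{sign}(s_i)\max\{|s_i|-\lambda/c,\,0\},\qquad s=x+A^T\theta(x)/c .$$

For a set $J$ of *free* variables, let $G_J(x)$ agree with $G(x)$ on $J$ and vanish elsewhere. We call one application of $G_J$ a *step*. If $x$ is supported in $J$, a step uses only the columns in $J$.

Suppose that $c\ge\|A\|^2$, $x$ is supported in $J$, and $x^+=G_J(x)$. The optimality conditions of the step give the standard relations

$$F(x)-F(x^+)\ge\tfrac c2\|x^+-x\|^2,\qquad A_i^T\theta(x^+)+e_i\in\lambda\,\partial|x_i^+|\quad(i\in J), \tag{3}$$

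where $e=(cI-A_J^TA_J)(x-x^+)_J$. Note that $\|e\|\le c\|x^+-x\|$.

Dividing $b$ and $x$ by $\lambda$, we take $\lambda=1$ in the rest of this section and in Section 3.2. Put

$$\varepsilon=\frac1{64\beta^2},\qquad D(y)=b^Ty-\tfrac12\|y\|^2,\qquad \mathcal L=\{x:F(x)\le F(0)\}.$$

On $\mathcal L$ we have $\|\theta(x)\|\le\beta$ and $\|x\|_1\le\beta^2/2$.

Call $x$ *$\varepsilon$-stationary on $J$* if it is supported in $J$ and, for every $i\in J$, $A_i^T\theta(x)+e_i\in\partial|x_i|$ for some $|e_i|\le\varepsilon$. Call $y$ *admissible* if $\|A^Ty\|_\infty\le1+\varepsilon$.

The procedure $\mathrm{Solve}(x,J)$ applies $G_J$ repeatedly, starting from $x$, until a step satisfies $c\|x^+-x\|\le\varepsilon$. It returns this $x^+$. By (3), the procedure terminates, does not increase $F$, and returns a point that is $\varepsilon$-stationary on $J$.

**Proposition 1.** *Let $c\ge\|A\|^2$, and let $x\in\mathcal L$ be $\varepsilon$-stationary on $J$.*

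*(a) $F(x)-D(\theta(x))\le1/128$.*

*(b) If $x'\in\mathcal L$ is supported in $J$ and $\|\theta(x')-\theta(x)\|\ge r\ge1/4$, then $F(x')-F(x)\ge r^2/4$.*

*(c) If $y$ is admissible, then $F^\star\ge D(y)-1/128$.*

*(d) If $\|v\|\le\beta$ and $a>0$, then at most $c\beta^2/a^2$ indices satisfy $|A_i^Tv|\ge a$.*

*Proof.* (a) The difference equals $\|x\|_1-\theta(x)^TAx=e^Tx_J\le\varepsilon\beta^2/2$.

(b) Expanding the square and using the subgradient inequality for $\|\cdot\|_1$, we get

$$F(x')-F(x)\ge\tfrac12\|\theta(x')-\theta(x)\|^2+e^T(x'-x)_J\ge \tfrac{r^2}2-\tfrac1{64}\ge\tfrac{r^2}4 .$$

(c) Add the inequalities $\frac12\|\theta^\star\|^2\ge y^T\theta^\star-\frac12\|y\|^2$ and $\|x^\star\|_1\ge y^TAx^\star-\varepsilon\|x^\star\|_1$.

(d) This follows from $\|A^Tv\|^2\le c\beta^2$. □

**Proposition 2.** *Let $\Pi=\frac1t\sum_{r=1}^tg_rg_r^T$, where the $g_r$ are independent standard Gaussian vectors. For fixed unit vectors $a,h$ and $0<u<1$,*

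$$\mathbb P\big(|a^T(\Pi-I)h|>u\big)\le4e^{-tu^2/8}.$$

*Proof.* By polarization,

$$a^T(\Pi-I)h=\tfrac14\|a+h\|^2(X_1-1)-\tfrac14\|a-h\|^2(X_2-1),$$

where each $X_j$ is distributed as $\chi_t^2/t$. The two weights sum to one, and $\mathbb P(|X_j-1|\ge u)\le2e^{-tu^2/8}$ by [18, Example 2.11]. □

## 3 The two-block Gauss-Seidel algorithms

We first revisit the rule of [17], and then introduce the new one.

### 3.1 Basic scheme

Given thresholds $\xi^k,\delta^k\ge0$, consider the iteration

$$x^{k+1}=G_{\{1,\dots,n\}\setminus I^k}(x^k),\qquad I^k\subseteq\{i:|x_i^k|\le\xi^k,\ |A_i^T\theta(x^k)|\le\lambda+\delta^k\}. \tag{4}$$

Algorithm 2 of [17] fixes the indices with $|x_i^k|\le\xi^k$ and $\|A_i\|\,\|\theta(x^k)\|\le\lambda+\delta^k$. By the Cauchy-Schwarz inequality it is an instance of (4). The proof in [17] uses that the thresholds tend to zero, and this property alone turns out to be enough.

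**Theorem 1.** *Let $c>\|A\|^2/2$ and $\xi^k,\delta^k\to0$. For every $x^0$, the sequence (4) converges to a solution of (1).*

*Proof.* For such $c$, the map $G$ is averaged and its fixed point set is $X^\star$ [6]. So it is nonexpansive, and $\|G(x)-x^\star\|<\|x-x^\star\|$ whenever $x\notin X^\star$ and $x^\star\in X^\star$. For $i\in I^k$ we have $|G(x^k)_i|\le\xi^k+\delta^k/c$. Hence $\|x^{k+1}-G(x^k)\|\to0$.

Let $d(x)$ be the distance from $x$ to $X^\star$, and fix $r>0$. By compactness there is $\gamma>0$ such that $d(G(x'))\le r-\gamma$ whenever $d(x')=r$. If $d(x)\ge r$, take such an $x'$ on the segment from $x$ to its projection onto $X^\star$. Then

$$d(G(x))\le\|x-x'\|+r-\gamma=d(x)-\gamma .$$

Thus, for large $k$, we have $d(x^{k+1})\le d(x^k)-\gamma/2$ if $d(x^k)\ge r$, and $d(x^{k+1})\le2r$ otherwise. As $r$ is arbitrary, $d(x^k)\to0$. In particular, there is a limit point $\bar x\in X^\star$.

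Take $\nu>0$ such that $|\bar x_i|\ge2\nu$ on the support of $\bar x$. Take $k$ such that $\|x^k-\bar x\|<\nu$ and $\xi^l\le\nu$ for all $l\ge k$. Then $\bar x$ vanishes on $I^k$, so

$$\|x^{k+1}-\bar x\|\le\|G(x^k)-\bar x\|\le\|x^k-\bar x\|.$$

By induction the distance to $\bar x$ is nonincreasing from $k$ on, and therefore it tends to zero. □

Theorem 1 covers the geometric thresholds used in the experiments of [17]. It also exposes a limitation of the rule. Suppose that all columns have norm one, that $0\notin X^\star$, and that no column is parallel to $\theta^\star$. Then $\|\theta^\star\|>\|A^T\theta^\star\|_\infty=\lambda$. The test of [17] eventually fails for every index, and each later iteration evaluates a full gradient.

### 3.2 A new variable-fixing strategy

From now on $\lambda=1$ and $c\ge\max\{1,\|A\|^2\}$. We maintain an admissible vector $y$ and choose the free variables by their correlation with

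$$z=(1-\alpha)y+\alpha\,\theta(x).$$

This point moves only $\alpha$ times as far as the residual, so by Proposition 1(b) a large move of $z$ forces a large decrease of $F$. A full product at a reference point $\bar z$ is reused as long as $\|z-\bar z\|\le\rho$. The Cauchy-Schwarz inequality allows $\rho=1/4$. A random estimate of $A^T(z-\bar z)$ allows a much larger radius.

---

**Algorithm 1** Two-block Gauss-Seidel method with sketched variable fixing

**Require:** a radius $\rho\in[1/4,\beta]$ and an integer $t\ge0$.

**Step 0.** Draw standard Gaussian vectors $g_1,\dots,g_t\in\mathbb R^m$ and compute the full products $A^Tg_r$. Define $\Pi$ as in Proposition 2, with $\Pi=0$ if $t=0$. Set $x=0$ and $y=0$.

**Step 1.** Let $\Delta=F(x)-D(y)$. If $\Delta\le1/16$, go to Step 6. Otherwise begin a new *cycle* with $\alpha=\min\{1,(\rho^2/\Delta)^{1/3}\}$.

**Step 2.** Begin a new *round* with $z=(1-\alpha)y+\alpha\theta(x)$. If this is the first round of the cycle, or if $\|z-\bar z\|>\rho$, set $\bar x=x$ and $\bar z=z$, and compute the full product $A^T\bar z$.

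**Step 3.** Form $v=A^T\bar z+A^T\Pi(z-\bar z)$ from the stored products. Read the columns in $C=\{i:|v_i|\ge1/2\}$, and set

$$S=\{i\in C:|A_i^Tz|\ge3/4\},\qquad J=S\cup\operatorname{supp}x\cup\operatorname{supp}\bar x .$$

**Step 4.** Set $x'=x$ and $x=\mathrm{Solve}(x',J)$. If $\alpha\|\theta(x)-\theta(x')\|>1/4$, go to Step 2.

**Step 5.** Replace $y$ by $(1-\alpha)y+\alpha\theta(x)$ and compute the full product $A^Ty$. If $y$ is admissible, go to Step 1. Otherwise *restart* from Step 0 with $t=0$ and $\rho=1/4$.

**Step 6.** Compute the full product $A^T\theta(x)$ and set $J=\{i:|A_i^T\theta(x)|\ge1/2\}$. Iterate $x\leftarrow G_J(x)$ indefinitely.

---

All iterates lie in $\mathcal L$. The vectors $y$ and $z$ are convex combinations of $0$ and residuals, so their norms are at most $\beta$.

The first result does not depend on the quality of the estimate $v$.

**Proposition 3.** *Let $Q=(\beta/\rho)^{2/3}$. Whatever $\Pi$ is, Algorithm 1 restarts or reaches Step 6 after at most $288\rho^2Q$ rounds and $O(c\beta^6)$ steps. Up to that moment it computes at most $t+25Q$ full products, counting the one in Step 6. Every free set has at most $4c\beta^2$ elements.*

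*Proof.* Let $\Delta_s$ and $\alpha_s$ be the values in cycle $s$. Let $H_s$ be the value of $F(x)-F^\star$ at the start of that cycle, and let $d_s$ be the decrease of $F$ during it.

*Rounds within a cycle.* In every round but the last, Step 4 finds $\|\theta(x)-\theta(x')\|>1/(4\alpha_s)$. By Proposition 1(b), such a round decreases $F$ by at least $1/(64\alpha_s^2)$. So the cycle is finite and has at most $1+64\alpha_s^2d_s$ rounds.

Suppose that Step 2 renews the reference in a round other than the first. Then $\|\theta(x)-\theta(\bar x)\|>\rho/\alpha_s$ for the old $\bar x$. Moreover, $x$ is $\varepsilon$-stationary on the previous free set, which contains $\operatorname{supp}\bar x$. Proposition 1(b) gives $F(\bar x)-F(x)\ge\rho^2/(4\alpha_s^2)$. Hence the cycle contains at most $4\alpha_s^2d_s/\rho^2$ such renewals.

*Number of cycles.* Concavity of $D$, monotonicity of $F$ and Proposition 1(a) give

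$$\Delta_{s+1}\le(1-\alpha_s)\Delta_s+\alpha_s/128\le(1-\alpha_s/2)\Delta_s .$$

Put $\varphi_s=(\Delta_s/\rho^2)^{1/3}$. Then $\varphi_0\le Q$, and $Q\ge1$. If $\varphi_s>1$, then $\alpha_s=1/\varphi_s$, so

$$\varphi_{s+1}\le\varphi_s(1-\alpha_s/6)=\varphi_s-1/6 .$$

If $\varphi_s\le1$, then $\alpha_s=1$ and $\Delta_{s+1}\le1/128$, so this cycle is the last. There are thus at most $6(Q-1)+2\le6Q$ cycles.

*Summation.* Each cycle starts with an admissible $y$ and with $\Delta_s>1/16$. By Proposition 1(c), $H_s\le\Delta_s+1/128\le\frac98\Delta_s$. Concavity of the cube root gives $d_s\le3H_s^{2/3}(H_s^{1/3}-H_{s+1}^{1/3})$. Since $\alpha_s^2\le(\rho^2/\Delta_s)^{2/3}$ and $H_0\le\beta^2/2$, we obtain

$$\sum_s\alpha_s^2d_s\le3\left(\tfrac98\right)^{2/3}\rho^{4/3}H_0^{1/3}\le3\rho^2Q .$$

The number of rounds is therefore at most $6Q+192\rho^2Q\le288\rho^2Q$. The full products number $t$ in Step 0, two per cycle, at most $12Q$ for the renewals, and one in Step 6. Their total is at most $t+25Q$.

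By (3), every step of Solve except the last decreases $F$ by at least $\varepsilon^2/(2c)$. So the number of steps is at most $c\beta^2/\varepsilon^2+288\rho^2Q=O(c\beta^6)$.

*Free sets.* Each of $x$ and $\bar x$ is zero or an output of Solve. On its support, the correlations with its residual are at least $1-\varepsilon$ in absolute value. Proposition 1(d) gives

$$|J|\le\big(\tfrac{16}9+2(1-\varepsilon)^{-2}\big)c\beta^2\le4c\beta^2$$

in Step 3. It also gives $|J|\le4c\beta^2$ in Step 6. □

Call a round *accurate* if $\|v-A^Tz\|_\infty\le1/4$.

**Proposition 4.** *In an accurate round, $|C|\le16c\beta^2$ and*

$$S=\{i:|A_i^Tz|\ge3/4\}. \tag{5}$$

*If (5) holds in every round, the algorithm never restarts.*

*Proof.* In an accurate round, $C$ contains the right-hand side of (5) and is contained in $\{i:|A_i^Tz|\ge1/4\}$. With Proposition 1(d), this proves the first claim.

Let $y^+$ be the vector formed in Step 5, and let $z$ and $J$ belong to the last round of the cycle. Step 4 ensures that $\|y^+-z\|\le1/4$. For $i\notin J$, (5) gives $|A_i^Ty^+|<3/4+1/4$. For $i\in J$, both $|A_i^Ty|$ and $|A_i^T\theta(x)|$ are at most $1+\varepsilon$, and hence so is $|A_i^Ty^+|$. Thus $y^+$ is admissible. □

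Given a failure probability $p\in(0,1)$, put $\Lambda=\ln(1152\,n\beta/p)$. We use one of two parameter choices:

- **(D)** $t=0$ and $\rho=1/4$;
- **(R)** $\rho=\beta^{1/4}\Lambda^{-3/8}$ and $t=\lceil128\rho^2\Lambda\rceil$, allowed when $\Lambda\le\beta^{2/3}$.

**Theorem 2.** *Let $\|A_i\|\le1$ for all $i$, $c\ge\max\{1,\|A\|^2\}$ and $\beta\ge\max\{1,\|b\|/\lambda\}$. Run Algorithm 1 with (D) or (R).*

*(i) In every run, the iterates converge R-linearly to a solution of (1). Each step has at most $4c\beta^2$ free variables, and Step 6 is reached after $O(c\beta^6)$ steps.*

*(ii) With (D), the entire run uses at most $63\beta^{2/3}$ full products and reads $O(c\beta^3)$ distinct columns.*

*(iii) With (R), with probability at least $1-p$, the entire run uses at most $154\,\beta^{1/2}\Lambda^{1/4}$ full products and reads $O(c\beta^3)$ distinct columns.*

*Choosing (R) whenever it is allowed, the number of full products is $O(\min\{\beta^{2/3},\beta^{1/2}\Lambda^{1/4}\})$ with probability at least $1-p$.*

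*Proof.* (ii) With (D), $|v_i-A_i^Tz|=|A_i^T(z-\bar z)|\le1/4$, so every round is accurate. By Proposition 4 there is no restart. Proposition 3, with $Q=(4\beta)^{2/3}$, gives at most $63\beta^{2/3}$ full products and $46\beta^{2/3}$ rounds. Each round reads at most $16c\beta^2$ new columns, and Step 6 reads at most $4c\beta^2$.

(iii) Here $1\le\rho\le\beta$, and

$$Q=\rho^2\Lambda=\beta^{1/2}\Lambda^{1/4},\qquad \rho^2Q=\beta\Lambda^{-1/2}\le\beta .$$

Consider the *ideal run*, which uses the same $\rho$ but defines $S$ by (5). Its iterates do not depend on $\Pi$. It never restarts, and the proof of Proposition 3 shows that it has at most $288\beta$ rounds.

In each of these rounds, $z-\bar z$ is a deterministic vector of norm at most $\rho$. Apply Proposition 2 with $u=1/(4\rho)$ to every round and every column. Except on an event of probability at most

$$4n\cdot288\beta\cdot e^{-t/(128\rho^2)}\le p,$$

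we have $|A_i^T(\Pi-I)(z-\bar z)|\le1/4$ for all $i$ and in all rounds of the ideal run.

Outside this event, induction on the rounds and Proposition 4 show that every round of the actual run is accurate and that the two runs coincide. The number of full products is then at most $t+25Q\le154Q$. The reads are bounded as in (ii).

(i) A restart switches to (D), so there is at most one. By Proposition 3, Step 6 is reached after $O(c\beta^6)$ steps, and all free sets have the stated size.

On entering Step 6, $y$ is admissible, so $F(x)-F^\star\le1/16+1/128<1/8$. By (2), $\|\theta(x)-\theta^\star\|<1/2$. The final set $J$ therefore contains $E$. It also contains $\operatorname{supp}x$, where the correlations are at least $1-\varepsilon$ in absolute value.

Consequently, problem (1) restricted to $J$ has the same solutions as (1), and Step 6 is the iterative soft-thresholding algorithm for it. With $c\ge\|A_J\|^2$, that algorithm converges R-linearly to a minimizer on every problem of the form (1) [3, Theorem 25]. □

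Step 6 may be replaced by any solver for the reduced problem without changing the bounds on full products. For instance, FISTA [1, Theorem 4.4] gives $F-F^\star\le2c\beta^4\lambda^2/(k+1)^2$ after $k$ further reduced iterations.

Forming $v$ costs $O(n+(m+n)t)$ operations per round, and there are $O(\beta)$ rounds. If $\beta\le m\le n$ and $A$ is dense, this overhead is within the bound on the cost of the full products.

## 4 Lower bounds

Let $\mathcal P(\beta,n)$ be the set of instances of (1) with $n$ columns, $m=\lfloor n/2\rfloor$ rows, $\|A_i\|\le1$, $\|A\|\le\beta$ and $\|b\|\le\beta\lambda$. A run of a method as in Definition 1 *succeeds with budget $q$* if it uses at most $q$ full products, reads at most $\sqrt n$ columns, and returns $x$ with

$$F(x)-F^\star\le10^{-3}\|b\|^2 .$$

**Theorem 3.** *There is an absolute constant $\beta_0$ such that the following holds for $\beta\ge\beta_0$ and $n\ge\beta^{12}$.*

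*(i) If a deterministic method succeeds with budget $q$ on every instance of $\mathcal P(\beta,n)$, then $q\ge\beta^{2/3}/13$.*

*(ii) If a randomized method succeeds with budget $q$, with probability at least $1/2$, on each instance of $\mathcal P(\beta,n)$, then*

$$q\ge\tfrac1{13}\min\{\beta^{2/3},\ \beta^{1/2}(\ln n)^{1/4}\}.$$

On this class, Algorithm 1 with $c=\beta^2$ reads $O(\beta^5)$ columns, which is below $\sqrt n$ for large $\beta$. Also $\Lambda=O(\ln n)$ for constant $p$. Theorems 2 and 3 therefore match up to absolute constants.

In the proofs, $\Theta$ denotes $\beta^{2/3}$ in case (i) and the minimum above in case (ii). Let $T$ be the largest even integer not exceeding $\Theta/6$. For large $\beta$ we have $T/2\ge\Theta/13$, so it suffices to rule out $q\le T/2-1$. We stop any method that is about to exceed its limits.

We construct instances with $\lambda=1$, $\|A_i\|\le2$, $\|A\|\le2\beta$ and $\|b\|\le\beta/2$. Halving $A$ and $\lambda$, and doubling $x$, preserves the objective values and gives instances in $\mathcal P(\beta,n)$.

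### 4.1 The chain

Given vectors $u_0,\dots,u_T$ and $\nu>0$, put

$$w_1=u_1-\frac{u_0}{\sqrt T},\qquad w_j=u_j-u_{j-1}\ \ (2\le j\le T),\qquad b=-\tfrac32\nu(T+1)\sqrt T\,u_0 . \tag{6}$$

**Proposition 5.** *Let the $u_j$ be orthonormal, and let $\Phi(X)=\frac12\|\sum_jX_jw_j-b\|^2+\nu\|X\|_1$. Then $\|b\|\le3\nu T^{3/2}$, and $\Phi$ is minimized at*

$$X_j^\star=\tfrac\nu2(T+1-j)(T+2-j).$$

*If $X_j=0$ for all $j>T/2$, then $\Phi(X)-\Phi(X^\star)\ge\nu^2T^3/48$.*

*Proof.* The Gram matrix $K$ of the $w_j$ is tridiagonal, with $K_{11}=1+1/T$, the other diagonal entries equal to $2$, and off-diagonal entries equal to $-1$. Direct computation gives

$$(KX^\star)_1=\tfrac\nu2(3T+1),\qquad (KX^\star)_j=-\nu\quad(j\ge2).$$

Also $w_1^Tb=\frac\nu2(3T+3)$, and $w_j^Tb=0$ for $j\ge2$. So every $w_j$ has correlation $\nu$ with the residual at $X^\star$. Since $X^\star>0$, this point is optimal.

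For $j\ge1$, the $u_j$-component of $\sum_lX_lw_l$ is $X_j-X_{j+1}$, where $X_{T+1}=0$. At $X^\star$ it equals $\nu(T+1-j)$. By (2), the gap at $X$ is at least $\frac{\nu^2}2\sum_{l=1}^{T/2}l^2\ge\nu^2T^3/48$. □

### 4.2 Deterministic methods

*Proof of Theorem 3(i).* Take $\nu=1$, so that $\|b\|\le3T^{3/2}\le\beta/2$. We build $A$ while the method runs. Let $V$ be the span of all vectors chosen or queried so far. Initially, choose orthonormal $u_0,u_1$ and place $w_1$ in the first position.

- When the method reads an unassigned position, assign to it $\sqrt2$ times a unit vector orthogonal to $V$.
- At the $r$-th full product, add the query to $V$ and choose a unit vector $u_{r+1}\perp V$. Place $w_{r+1}$ in an unassigned position. Answer with the true inner products at assigned positions and with zero elsewhere.

When the method stops, choose the remaining unit vectors $u_j$ successively orthogonal to $V$, and place the remaining $w_j$. Now $\dim V\le\sqrt n+2T+1$, so $\dim V^\perp\ge n/3$. Fill the other positions with $\sqrt2$ times the vectors of an orthonormal basis of $V^\perp$, using each at most three times.

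A column that was unassigned when a query was answered is orthogonal to that query. Hence all answers agree with the final matrix. Its columns have norm at most $\sqrt2$, and $\|A\|^2\le6$.

The columns outside the chain are orthogonal to all the $u_j$. Thus $F^\star=\Phi(X^\star)$ and $F(x)\ge\Phi(X)$, where $X$ collects the chain coordinates of $x$. The method has not read any $w_j$ with $j>q+1$, and $q+1\le T/2$. By Proposition 5, its output has gap at least $T^3/48\ge\|b\|^2/432$. The run fails. □

### 4.3 Randomized methods

We replace each link of the chain by many noisy columns, each only weakly correlated with it.

*Proof of Theorem 3(ii).* Put

$$\sigma=\frac{6T^{3/2}}\beta,\qquad \nu=\frac1\sigma,\qquad M=\Big\lceil\frac{96T^2}{\sigma^2}\Big\rceil .$$

The choice of $T$ gives

$$\sigma^2\le\tfrac16,\qquad \sigma^2T\le\tfrac1{36}\ln n,\qquad \nu^2T^3=\tfrac1{36}\beta^2,\qquad TM\le3\beta^2 . \tag{7}$$

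Fix a unit vector $u_0$ and let $m'=m-1$. Draw independent vectors $u_1,\dots,u_T,g_1,\dots,g_n$ from the Gaussian law $N(0,I/m')$ on $u_0^\perp$. Define $w_j$ and $b$ by (6), so that $\|b\|\le\beta/2$.

Divide $TM$ of the labels $\ell\in\{1,\dots,n\}$ into $T$ *blocks* of size $M$, and call the other labels *decoys*. Set

$$a_\ell=\sqrt{1-2\sigma^2}\,g_\ell+\sigma w_j\quad(\ell\text{ in block }j),\qquad a_\ell=g_\ell\quad(\ell\text{ a decoy}).$$

The matrix $A$ consists of these columns in a uniformly random order. Below, $o(1)$ denotes a quantity that tends to zero as $\beta\to\infty$, uniformly in $n\ge\beta^{12}$.

*Part 1: the late blocks are needed.* Let $\eta=\beta^{-3}$. Apply Proposition 2 with $t=m'$ to pairs of coordinate vectors. With probability at least

$$1-4(n+T)^2e^{-m'\eta^2/8}=1-o(1),$$

the Gram matrix of the $n+T$ Gaussian vectors is entrywise within $\eta$ of the identity. With probability $1-o(1)$, the matrix $(g_1,\dots,g_n)$ has norm at most $3$ [18, Theorem 6.1]. Assume that both events occur.

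Then $\|w_j\|^2\le3$ and $\|a_\ell\|\le2$. Bounding the part of $A$ formed by the vectors $\sigma w_j$ by its Frobenius norm gives

$$\|A\|\le3+(3\sigma^2MT)^{1/2}\le3+(291T^3)^{1/2}\le2\beta .$$

So the instance satisfies the required bounds.

Let $F_0$ be the objective that would result if the Gaussian vectors were exactly orthonormal, and let $\Phi$ be the function of Proposition 5. Suppose that $\|x\|_1\le\beta^2/8$. The coefficients of the Gaussian vectors in $Ax-b$ then have $\ell_1$-norm at most $\beta^2/4$. Therefore

$$|F(x)-F_0(x)|\le\tfrac12\eta(\beta^2/4)^2=\beta/32 . \tag{8}$$

For any $x$, we have $F_0(x)\ge\Phi(X)$, where $X_j=\sigma\sum_{\ell\in\text{block }j}x_\ell$.

Let $x^\circ$ equal $X_j^\star/(\sigma M)$ on block $j$ and zero on the decoys. Then $\|x^\circ\|_1=\nu\|X^\star\|_1\le\Phi(0)\le\beta^2/8$. Since $X_j^\star\le\nu T^2$,

$$F_0(x^\circ)\le\Phi(X^\star)+\frac{\|X^\star\|^2}{2\sigma^2M}\le\Phi(X^\star)+\frac{\nu^2T^3}{192}.$$

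Now let $x$ vanish on all blocks $j>T/2$. If $F(x)\le F(0)$, then $\|x\|_1\le\beta^2/8$, and Proposition 5, (7) and (8) give

$$F(x)-F^\star\ge F(x)-F(x^\circ)\ge\frac{\beta^2}{2304}-\frac\beta{16}>10^{-3}\|b\|^2 . \tag{9}$$

This applies in particular to $x=0$, so the gap also exceeds $10^{-3}\|b\|^2$ when $F(x)>F(0)$.

*Part 2: the late blocks are not found.* Fix the random bits of the method. We give it extra information. To *disclose* block $j$ means to reveal $u_j$ and the positions and vectors $g_\ell$ of that block. Block 1 is disclosed at the start, which determines $A^Tu_0$. Block $r+1$ is disclosed just after the $r$-th full product.

By linearity, we may assume that the queries $v_1,\dots,v_q$ are orthonormal and orthogonal to $u_0$. Call a read *early* if it hits an undisclosed block, and stop the process at the first early read. Since $q+1\le T/2$, a run without early reads returns a point that vanishes on all blocks $j>T/2$.

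We describe the process by sampling the Gaussian vectors gradually. The query $v_r$ is determined by the past. Given the past, the components of the unrevealed vectors orthogonal to $v_1,\dots,v_{r-1}$ are independent isotropic Gaussians. By induction on $r$, the following procedure therefore generates the process with its correct law.

- Draw in advance the ordering of the columns. For each of the $n+T$ Gaussian vectors $g$, also draw standard normal variables $Z_{1,g},\dots,Z_{q,g}$ and a vector $h_g\sim N(0,I/m')$ on $u_0^\perp$. All of these are independent.
- While $g$ is unrevealed, use $g^Tv_r=Z_{r,g}/\sqrt{m'}$.
- If $g$ is revealed after $r$ products, set $g=\sum_{l\le r}Z_{l,g}v_l/\sqrt{m'}+P_rh_g$. Here $P_r$ is the projection onto the orthogonal complement of $v_1,\dots,v_r$.

Fix a label $\ell$ in a block $j\ge2$. Let $\mathcal E_\ell$ be the event that the first early read is of column $\ell$. This can happen only after at most $k=\min\{q,j-2\}$ products. When each of these products is evaluated, $u_{j-1}$ and $u_j$ are unrevealed. Thus $g_\ell$ influences $\mathcal E_\ell$ only through

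$$Y_r=\sqrt{m'}\,a_\ell^Tv_r=\sqrt{1-2\sigma^2}\,Z_{r,g_\ell}+\sqrt2\,\sigma\,\zeta_r,\qquad \zeta_r=\frac{Z_{r,u_j}-Z_{r,u_{j-1}}}{\sqrt2},\qquad r\le k .$$

Let $O$ collect all the variables drawn in advance except the $Z_{r,g_\ell}$. Then $\mathcal E_\ell$ is determined by $(O,Y)$. Let $\mathbb P_0$ be the law under which $O$ keeps its distribution, while $Y_1,\dots,Y_k$ are independent standard normal variables, independent of $O$.

The density $L$ of the true law of $(O,Y)$ with respect to $\mathbb P_0$ is a product of $k$ factors. The $r$-th factor is the ratio, at $(Y_r,\zeta_r)$, of the standard bivariate normal density with correlation $\sqrt2\sigma$ to the uncorrelated one. Under $\mathbb P_0$ the factors are independent, and a Gaussian integral shows that each has second moment $(1-2\sigma^2)^{-1}$. By (7) and $k\le T/2$,

$$\mathbb E_0L^2=(1-2\sigma^2)^{-k}\le e^{4\sigma^2k}\le n^{1/18}.$$

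To bound $\mathbb P_0(\mathcal E_\ell)$, consider the process only as long as it has made at most $k$ products. Modify it by treating $\ell$ exactly as a decoy, with $Y_r$ in the role of $Z_{r,g_\ell}$. Nothing changes before $\ell$ is read. In the modified process, under $\mathbb P_0$, the label $\ell$ and the $n-TM$ decoys are exchangeable, and at most $\sqrt n$ of them are read. Hence

$$\mathbb P_0(\mathcal E_\ell)\le\frac{\sqrt n}{n-TM+1}\le2n^{-1/2}.$$

The Cauchy-Schwarz inequality gives $\mathbb P(\mathcal E_\ell)\le\sqrt2\,n^{1/36-1/4}$. There are at most $3\beta^2\le3n^{1/6}$ labels in the blocks, so an early read has probability at most $3\sqrt2\,n^{-1/18}=o(1)$.

Together with Part 1, this shows that with probability $1-o(1)$ the rescaled instance lies in $\mathcal P(\beta,n)$ and the run fails. The estimate holds for every choice of the random bits. After averaging over them, it contradicts success with probability $1/2$ on each instance. □

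## 5 Conclusions

The algorithm of [17] converges under weaker hypotheses than were required there, but its rule need not save any gradient components in the long run. With the new rule, the same Gauss-Seidel step converges to a solution after finitely many full gradients. With high probability their number is $O(\min\{\beta^{2/3},\beta^{1/2}\ln^{1/4}(2n\beta)\})$. This improves the exponent that follows from [11], and it is optimal in the setting of Theorem 3.

Three restrictions remain. The bound $4c\beta^2$ on the free sets is informative only when it is smaller than $n$. The bound $O(c\beta^6)$ on the reduced steps is crude, and we have not tested the method numerically. Finally, Theorem 3 concerns the operations of Definition 1. It does not cover methods that form $Ax$ for dense $x$ or that preprocess all the entries of $A$ in other ways.
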